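# The Price of Two Stages in Conditional Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Bayesian quadrature and least-squares Monte Carlo work in two stages: the $N$ evaluations at each of $T$ parameter values are reduced to one quadrature sum, and the sums are then combined. We ask how much accuracy this reduction must lose, whichever rules the two stages use. For a parameter-free integrand of Sobolev smoothness $s$ in dimension $d$, we determine up to logarithms the minimax error of methods that keep $m$ sums per parameter value. For a single expectation it is $(NT)^{-1/2}\max(N,mT)^{-s/d}$, against $(NT)^{-1/2-s/d}$ for pooled data. Keeping one sum therefore costs a factor $\min(N,T)^{s/d}$, and avoiding the loss requires keeping essentially all the data. We also determine the rate for the whole conditional expectation function, and give nearly matching bounds for integrands that are very smooth in the parameter.

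## 1 Introduction

We study the computation of a conditional expectation
$$I(\theta)=\int_{\mathcal X}f(x,\theta)\,\mathbb P_\theta(\mathrm dx),\qquad\theta\in\Theta,$$
from evaluations of $f$. Such functions appear in sensitivity analysis, option pricing and health economics. The usual design draws parameters $\theta_1,\dots,\theta_T$ and then $N$ nodes from each $\mathbb P_{\theta_t}$. We call a parameter, together with its nodes and function values, a *task*.

Chen et al. (2024) introduced *conditional Bayesian quadrature* (CBQ), which applies Bayesian quadrature within each task and Gaussian process regression across tasks. They observe that it differs from least-squares Monte Carlo only in the choice of the two stages. They also compare it with multi-output Bayesian quadrature (MOBQ), which pools all $NT$ values, and report similar accuracy at much lower cost.

This suggests a question about the architecture itself. **How accurate can any two-stage method be, and how many numbers must each task pass on to match pooling?**

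We allow each task to report $m$ arbitrary quadrature sums, with weights chosen from its own nodes. The second stage sees all the reports and all the nodes, and may do anything with them. We find the minimax error of this class, with three consequences.

Firstly, two stages cost a polynomial factor. For $N=T$ and $m=1$, the loss amounts to halving the smoothness of $f$.

Secondly, the optimal rate is nevertheless well beyond the existing guarantees for two-stage methods. For $T\ge N$ it needs only function values and importance-weighted averages in the first stage.

Thirdly, the loss for a single expectation comes from the tasks' ignorance of each other's *nodes*. It disappears if the weights may depend on all the nodes.

Section 2 reviews earlier work. Section 3 defines two-stage methods and constructs an optimal one. Section 4 states and discusses the results, which are proved in the Supplementary Material.

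## 2 Background

Let $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$, and let $\mathbb P_\theta$ have a known density $p_\theta$. Task $t$ has nodes $x^t_{1:N}$ and values $f(x^t_{1:N},\theta_t)\in\mathbb R^N$. We write $\mathcal W^{s,2}$ for the Sobolev space of real order $s$, and $\tilde{\mathcal O}$ for bounds up to logarithms. With smoothness $s_f$ in $x$ and $s_I$ in $\theta$, we set
$$a=s_I/p,\qquad b=s_f/d.$$

### 2.1 Existing Methods for Computing Conditional Expectations

**Two-stage methods.** Least-squares Monte Carlo (Longstaff and Schwartz, 2001) regresses the $T$ sample means on $\theta$. For CBQ, Chen et al. (2024) give the rate $N^{-b+\varepsilon}+T^{-1/4}$. Chen et al. (2025) obtain $\tilde{\mathcal O}(N^{-b}+T^{-a})$ for the closely related conditional kernel quadrature (CKQ). These are the closest earlier results. Both are upper bounds for particular algorithms.

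**Pooled methods.** When $f$ does not depend on $\theta$, MOBQ (Xi et al., 2018) integrates the kernel interpolant at all $NT$ nodes. Standard interpolation bounds give it error $\tilde{\mathcal O}((NT)^{-b})$ (see Wynne et al., 2021). The optimal randomised rate for one integral is $(NT)^{-b-1/2}$ (Bakhvalov, 1959), and independent nodes attain it (Krieg et al., 2022). Heinrich and Sindambiwe (1999) treat parametric integration with freely chosen nodes. None of these works restricts how the values are combined.

**Other related work.** Distributed nonparametric estimation under bit constraints is studied by Zhu and Lafferty (2018), Szabó and van Zanten (2020) and Yuan et al. (2025). Their lower bounds control the information in finitely many bits of noisy data. Our values are exact and our reports are real numbers.

Our key estimate concerns the distance from the all-ones vector to a span of sparse vectors, a quantity also studied in approximate gradient coding (Charles et al., 2017; Glasgow and Wootters, 2021). There the vectors can be designed jointly. Here each is an arbitrary function of its own random support.

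### 2.2 Quadrature with a Surrogate

Our upper bounds use a classical device, familiar from control functionals (Oates et al., 2017). Put $N'=\lfloor N/2\rfloor$. Given a bounded function $\phi$ and a surrogate $g$ for $f(\cdot,\theta_t)$, define
$$\hat c_t(\phi,g)=\int_{\mathcal X}g\phi+\frac1{N-N'}\sum_{i>N'}\frac{\phi(x_i^t)}{p_{\theta_t}(x_i^t)}\big(f(x_i^t,\theta_t)-g(x_i^t)\big).\tag{1}$$
Fix the parameters. Suppose that $p_{\theta_t}\ge1/2$ and that $g$ is independent of the nodes in the sum. Conditionally on $g$, the estimator is unbiased for $\int f(\cdot,\theta_t)\phi$, and
$$\operatorname{Var}\hat c_t(\phi,g)\le\frac4N\int_{\mathcal X}\big(f(\cdot,\theta_t)-g\big)^2\phi^2.\tag{2}$$
Our surrogates are the piecewise polynomial interpolants of Lemma 1. They are linear in the function values.

## 3 Methodology

A *two-stage method of width $m$*, where $1\le m\le N$, has the following form.

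- **Stage 1:** Task $t$ reports $w^tf(x^t_{1:N},\theta_t)\in\mathbb R^m$. The matrix $w^t\in\mathbb R^{m\times N}$ is any measurable function of $x^t_{1:N}$, of $\theta_{1:T}$, and of a shared random seed $\omega$ independent of the data.
- **Stage 2:** The estimate $\hat I$ is any measurable function of the reports, all nodes, all parameters and $\omega$.

Both stages may depend on the family $\{\mathbb P_\theta\}$. The weights need not be positive, bounded or normalised. We write $M=mT$ for the total number of reported sums.

With fixed hyperparameters, CBQ, CKQ and (kernel) least-squares Monte Carlo have width one. The posterior variances used by CBQ depend only on the nodes and parameters, so Stage 2 can compute them. Every estimator, including MOBQ, can be written with width $N$.

**An optimal method.** Suppose $f(x,\theta)=f(x)$ and $T\ge6$. Let $(e_j)$ be the orthonormal basis of $\mathcal L^2(\Theta)$ specified in Appendix A.1, and put $\phi_j(x)=\int_\Theta p_\theta(x)e_j(\theta)\,\mathrm d\theta$. Then
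$$I=\sum_jc_je_j,\qquad c_j=\int_{\mathcal X} f\phi_j.$$
Form disjoint groups $G_1,G_2,G_3$ of $T'=\lfloor T/3\rfloor$ tasks each, and set
$$J=\min\big(N,\lfloor mT'/2\rfloor\big),\quad Z=\sum_{j\le J}j^{-2a},\quad\kappa=\min\Big(1,\frac m{2Z}\Big),\quad T_j=\lceil\kappa T'j^{-2a}\rceil .$$
List each $j\le J$ exactly $T_j$ times in succession, and deal the list cyclically to $G_3$. Since $T_j\le T'$ and $\sum_jT_j\le mT'$, each task receives at most $m$ indices, all distinct. Dividing coefficients among machines in this way is standard in distributed regression (Zhu and Lafferty, 2018).

- **Stage 1:** Tasks in $G_1\cup G_2$ report their first $m$ function values. A task $t\in G_3$ reports one number for each of its indices $j$.
  - If $M<N$, it builds a surrogate $g_t$ from its first $N'$ values and reports $\hat c_t(\phi_j,g_t)$.
  - If $M\ge N$, it reports the weighted average $\hat c_t(\phi_j,0)$.
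- **Stage 2:** Build a surrogate $\hat f$ from the values reported by $G_1$. If $M\ge N$, put $g_t=\hat f$ and convert each $\hat c_t(\phi_j,0)$ into $\hat c_t(\phi_j,g_t)$, which requires only the nodes. For $j\le J$, let $\hat c_j$ be the mean of the $T_j$ estimates $\hat c_t(\phi_j,g_t)$. For $j>J$, let
$$\hat c_j=\int\hat f\phi_j+\frac1{mT'}\sum_{t\in G_2}\sum_{i\le m}\frac{\phi_j(x_i^t)}{p_{\theta_t}(x_i^t)}(f-\hat f)(x_i^t).$$
Return $\hat I=\sum_j\hat c_je_j$.

The infinite sum has a finite expression, because $\sum_j\phi_j(x)e_j(\theta)=p_\theta(x)$ in $\mathcal L^2(\Theta)$.

## 4 Theoretical Results

We make the following assumptions.

- **A1** The domains are $\mathcal X=(0,1)^d$ and $\Theta=(0,1)^p$.
- **A2** The parameters are independent and uniform. Given the parameters, the nodes $x_i^t\sim\mathbb P_{\theta_t}$ are independent.
- **A3** The densities satisfy $\frac12\le p_\theta(x)\le2$ and $\sup_x\|\theta\mapsto p_\theta(x)\|_{\mathcal W^{s_I,2}(\Theta)}\le2$, where $s_I\ge0$.
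- **A4** The integrand is $f(x,\theta)=f(x)$ with $\|f\|_{\mathcal W^{s_f,2}(\mathcal X)}\le1$, where $s_f>d/2$.

Throughout, $T\ge6$. The positive constants $c,C$ depend only on $d,p,s_f,s_I$, and on $\varepsilon$ where it appears. The minimax error is
$$\mathcal E_m(N,T)=\sup_{\{\mathbb P_\theta\}}\ \inf_{\hat I\text{ of width }m}\ \sup_f\Big(\mathbb E\|\hat I-I\|^2_{\mathcal L^2(\Theta)}\Big)^{1/2}.$$

**Theorem 1.** *Assume A1–A4, and put*
$$R=\frac{\max(N,M)^{-b}}{\sqrt{NT}}+\frac{\min(N,M)^{-a}}{M^{b+1/2}}.$$
*For all $1\le m\le N$,*
$$c\,(\log M)^{-b-1/2}R\ \le\ \mathcal E_m(N,T)\ \le\ CR,$$
*with an additional factor $\sqrt{\log M}$ on the right if $a=1/2$. The method of Section 3 attains the upper bound. If $a>1/2$, and either $N\ge M\log M$ or $M\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathcal E_m(N,T)\asymp R$.*

The first term is present for every family, even when only one expectation is wanted.

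**Theorem 2.** *Assume A1, A2 and A4. Fix any family with $\frac12\le p_\theta\le2$ and any $\theta^*\in\Theta$. Let $K_*=\max(N,M\log M)$, or $K_*=M$ if $M\ge N^{1+\varepsilon}$. Every method of width $m$ satisfies*
$$\sup_f\Big(\mathbb E|\hat I(\theta^*)-I(\theta^*)|^2\Big)^{1/2}\ge\frac{c\,K_*^{-b}}{\sqrt{K_*+NT}},$$
*and the same lower bound holds for the $\mathcal L^2(\Theta)$ error. Conversely, some method of width $m$ estimates $I(\theta^*)$ with root mean squared error at most $C\max(N,M)^{-b}(NT)^{-1/2}$.*

Our last result lets the integrand depend on the parameter, under mixed smoothness conditions like those of Chen et al. (2024).

**Theorem 3.** *Assume A1, A2, $\frac12\le p_\theta\le2$ and $s_f>d/2$, and let $s_I\ge1$ be an integer. Suppose that $\theta\mapsto f(\cdot,\theta)\in\mathcal W^{s_f,2}(\mathcal X)$ and all maps $\theta\mapsto p_\theta(x)$ have continuous partial derivatives of orders $0,\dots,s_I$, each of norm at most $2$. For every $J\in[1,T]$, some method of width $m$ satisfies*
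$$\Big(\mathbb E\|\hat I-I\|^2_{\mathcal L^2(\Theta)}\Big)^{1/2}\le C\Big(J^{-a}+\sqrt{\frac J{NT}}\,\max\Big(N,\frac MJ\Big)^{-b}+e^{-cT/J}\Big).$$

The main difficulty is the lower bound. Stage 2 sees all the nodes, so it might cancel errors by combining nearly dependent reports with very large coefficients. To exclude this, we add independent copies of tasks until resampling any one task barely changes the best estimator. We then show that, outside a small part of the domain, the weights given to a task are no larger than this change. These weights must carry a constant total mass on $\mathcal O(NT)$ nodes, which forces the Monte Carlo factor $(NT)^{-1/2}$. Proposition 1 makes this precise.

We next comment on the assumptions. The numerical bounds in A3 are chosen for convenience, and Theorems 1 and 2 do not use the law of the parameters. Chen et al. (2024) assume $a>1/2$, and the integrand is parameter-free in three of their four experiments. The lower bounds also hold for every larger class of integrands.

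**The price of width one.** By Theorem 2, reporting one sum per task loses a factor $\min(N,T)^b$ for a single expectation, up to logarithms. The table shows $\mathcal L^2(\Theta)$ errors for $N=T$ and $a>1/2$, with logarithms omitted.

| Method | Error | Status |
|---|---|---|
| CBQ | $T^{-1/4}$ | earlier upper bound |
| CKQ | $T^{-\min(a,b)}$ | earlier upper bound |
| Best method of width one | $T^{-b-1}$ | upper and lower bound, Theorem 1 |
| MOBQ | $T^{-2b}$ | earlier upper bound |
| Best pooled method | $T^{-2b-1}$ | classical rate; the case $m=N$ |

When $s_f>d$, MOBQ is thus polynomially more accurate in the worst case than CBQ with any fixed kernels and regularisers.

**How many sums are needed.** For a single expectation, increasing $m$ brings at most a logarithmic gain until $m$ reaches $N/T$. Beyond that point the error falls like $m^{-b}$. For large $T$, coming within a constant factor of the pooled rate requires $m\gtrsim N/\log(NT)$.

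**The source of the loss.** Build a surrogate from half of all the nodes, and correct it by importance sampling on the other half. By Lemma 1, this estimates $I(\theta^*)$ with error $\mathcal O((NT)^{-b-1/2})$. The estimator is linear in the values, so it is a total of $T$ sums, one from each task. Its weights, however, depend on the nodes of other tasks. Theorem 2 shows that this dependence is indispensable.

**The threshold $s_I=p/2$.** If $a>1/2$ and $M\ge N$, the first term of $R$ dominates, so the whole function $I$ is as easy as one of its values. If $a<1/2$, it can be polynomially harder. For $m=1$ and $N=T$, the two rates are $T^{-a-b-1/2}$ and $T^{-b-1}$.

**Parameter-dependent integrands.** Taking $m=1$ and $J$ of order $T/\log T$ in Theorem 3 gives $\tilde{\mathcal O}(N^{-b-1/2}+T^{-a})$, which improves on the CKQ rate. Alternatively, take $J=(NT)^{(b+1/2)/a}$ and suppose $T\ge CJ\log(NT)$. Up to logarithms, Theorem 3 is then within a factor $(NT)^{(b+1/2)^2/a}$ of Theorem 2. The gap between the exponents vanishes as $s_I\to\infty$.

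## 5 Conclusions

We have determined what is lost when each task is reduced to a few quadrature sums before tasks are combined. Pooling gains smoothness at resolution $NT$. A method of width $m$ gains it only at resolution $\max(N,mT)$, although it keeps the full Monte Carlo factor.

Three questions remain open. We do not know whether the logarithmic gaps can be closed. We have not found the exact rate for parameter-dependent integrands with finite $s_I$. Finally, our lower bounds do not cover first stages that are nonlinear in the function values, such as those that fit hyperparameters within each task.

## References

- N. S. Bakhvalov (1959). On the approximate calculation of multiple integrals. *Vestnik MGU* 4.
- E. Candès and J. Romberg (2007). Sparsity and incoherence in compressive sampling. *Inverse Problems* 23.
- Z. Charles, D. Papailiopoulos and J. Ellenberg (2017). Approximate gradient coding via sparse random graphs. arXiv:1711.06771.
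- Z. Chen, M. Naslidnyk, A. Gretton and F.-X. Briol (2024). Conditional Bayesian quadrature. *UAI*. arXiv:2406.16530.
- Z. Chen, M. Naslidnyk and F.-X. Briol (2025). Nested expectations with kernel quadrature. *ICML*. arXiv:2502.18284.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*. arXiv:1408.5099.
- T. Dupont and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- D. E. Edmunds and H. Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- M. Glasgow and M. Wootters (2021). Approximate gradient coding with optimal decoding. arXiv:2006.09638.
- S. Heinrich and E. Sindambiwe (1999). Monte Carlo complexity of parametric integration. *J. Complexity* 15.
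- D. Krieg, E. Novak and M. Sonnleitner (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* 91.
- F. A. Longstaff and E. S. Schwartz (2001). Valuing American options by simulation. *Rev. Financ. Stud.* 14.
- C. J. Oates, M. Girolami and N. Chopin (2017). Control functionals for Monte Carlo integration. *JRSS B* 79.
- B. Szabó and H. van Zanten (2020). Adaptive distributed methods under communication constraints. *Ann. Statist.* 48.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- G. Wynne, F.-X. Briol and M. Girolami (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *JMLR* 22.
- X. Xi, F.-X. Briol and M. Girolami (2018). Bayesian quadrature for multiple related integrals. *ICML*.
- D. Yuan, T. Guo and Z. Huang (2025). Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879.
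- Y. Zhu and J. Lafferty (2018). Distributed nonparametric regression under communication constraints. *ICML*.

---

# Supplementary Material

## A Theoretical Results

Appendix A.1 collects notation and quoted results. Appendix A.2 constructs the surrogates. Appendix A.3 bounds what any second stage can recover. Appendices A.4–A.6 prove the theorems.

### A.1 Notation and Auxiliary Results

We write $\lesssim$ for inequality up to a constant $C$. For a subspace $V\subset\mathbb R^K$, the orthogonal projection onto $V$ is $\Pi_V$. For $S\subset[K]=\{1,\dots,K\}$, the coordinate projection is $P_S$. Matrices carry the Frobenius inner product and norm $\|\cdot\|_F$. We use the following known facts.

**F1** (Bramble–Hilbert lemma with Sobolev embedding; Dupont and Scott, 1980). Let $\mathcal P$ be the polynomials of degree less than $\lceil s_f\rceil$, and let $|f|_Q$ be the $\mathcal W^{s_f,2}$ seminorm on a cube $Q$. Then
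$$\inf_{\pi\in\mathcal P}\|f-\pi\|_{\mathcal L^\infty(Q)}\lesssim|Q|^{b-1/2}|f|_Q.$$
Moreover, $\sum_Q|f|_Q^2\le|f|_{\mathcal X}^2$ for disjoint cubes.

**F2** (Edmunds and Triebel, 1996, Chapter 3). For $s_I>0$, the embedding $\mathcal W^{s_I,2}(\Theta)\to\mathcal L^2(\Theta)$ has singular values of order $j^{-a}$. Its singular basis $(e_j)$ of $\mathcal L^2(\Theta)$ therefore satisfies $\sum_jj^{2a}\langle g,e_j\rangle^2\lesssim\|g\|_{\mathcal W^{s_I,2}}^2$. For $s_I=0$, take any orthonormal basis. Under A3,
$$\sup_x\sum_jj^{2a}\phi_j(x)^2\lesssim1.\tag{3}$$

**F3** (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1). Let $X_i$ be independent positive semidefinite $h\times h$ matrices with $\|X_i\|_{\rm op}\le\alpha$ and $\|\sum_i\mathbb EX_i\|_{\rm op}\le\mu$. For $\tau\ge\mu$,
$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|_{\rm op}\ge\tau\Big)\le h\,(e\mu/\tau)^{\tau/\alpha}.$$

**F4** (Cohen et al., 2015, Lemma 1). Fix $\alpha>0$. Call $\lambda\in[0,1]^K$ *admissible* for a subspace $V\subset\mathbb R^K$ if
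$$\lambda_kv_k^2\le\alpha\sum_l\lambda_lv_l^2\qquad\text{for all }v\in V,\ k\in[K].$$
Equivalently, all leverage scores are at most $\alpha$ once row $k$ of a basis matrix is multiplied by $\sqrt{\lambda_k}$, for every $k$. Some admissible $\lambda$ has at most $(\dim V)/\alpha$ entries different from one.

### A.2 Stage 1 Bounds

The next lemma is a variant of the approximation result of Krieg et al. (2022). We prove it because we need a pointwise bound that is uniform over the sampling densities.

**Lemma 1.** *Let $f$ satisfy A4, and take $n\ge1$ independent nodes with densities at least $1/2$. There is a surrogate $\hat f$, linear in the values, such that*
$$\mathbb E|f(x)-\hat f(x)|^2\le\eta_n(x),\qquad\int_{\mathcal X}\eta_n\lesssim n^{-2b},$$
*where $\eta_n$ depends only on $f$ and $n$.*

*Proof.* Choose $\dim\mathcal P$ interior points of the unit cube that are unisolvent for $\mathcal P$. By continuity, they have disjoint neighbourhoods $O_i$ such that interpolation at any one point from each $O_i$ has uniformly bounded Lagrange polynomials. Call a dyadic cube *good* if each rescaled $O_i$ in it contains a node.

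For each $x$, select the smallest good dyadic cube $Q\ni x$ with $|Q|\ge1/n$. Interpolate at the first node in each rescaled $O_i$, and let $\hat f(x)$ be the value of the interpolant at $x$. If there is no such cube, put $\hat f(x)=0$. When $Q$ is selected, F1 gives
$$|f(x)-\hat f(x)|^2\lesssim|Q|^{2b-1}|f|_Q^2.$$

A cube $Q$ fails to be good with probability at most $Ce^{-cn|Q|}$. If $Q$ is selected, then either its child containing $x$ is not good, or $n|Q|<2^d$. After adjusting constants, $Q$ is therefore selected with probability at most $Ce^{-cn|Q|}$. We may thus take
$$\eta_n(x)=Ce^{-cn}+C\sum_{Q\ni x,\ |Q|\ge1/n}e^{-cn|Q|}\,|Q|^{2b-1}|f|_Q^2 .$$
The cubes of volume $v$ contribute at most $Ce^{-cnv}v^{2b}$ to the integral. Summing over $v=2^{-kd}\ge1/n$ gives the claim. ∎

### A.3 Stage 2 Bounds

We first make the weights in F4 monotone in the subspace.

**Lemma 2.** *Every subspace $V$ has a coordinatewise greatest admissible vector $\lambda(V)$. It has at most $(\dim V)/\alpha$ entries below one, and $V\subset U$ implies $\lambda(V)\ge\lambda(U)$.*

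*Proof.* The admissible set is compact and contains zero. It is closed under coordinatewise maxima: the left side of the $k$th constraint equals its value at one of the two vectors, while the right side can only increase. A maximiser of $\sum_k\lambda_k$ is therefore the greatest element. It dominates the vector in F4, and any vector admissible for $U$ is admissible for $V$. ∎

Each $\lambda_k(V)$ is upper semicontinuous on each Grassmannian, and hence measurable.

A *discrete task* is a random pair $(k_{1:N},W)$ with the following properties.

- The indices $k_i\in[K]$ are independent, with $\Pr(k_i=k)\le2/K$ for all $k$.
- The subspace $W\subset\mathbb R^K$ has dimension at most $m$, and its vectors vanish outside $S=\{k_1,\dots,k_N\}$.

Partition $[K]$ into blocks $B_1,\dots,B_J$. Let $B\in\{0,1\}^{K\times J}$ have their indicators as columns, and put
$$D(V)=\|B-\Pi_VB\|_F^2 .$$

**Proposition 1.** *Take $T$ independent discrete tasks, not necessarily identically distributed. Let $n_t$ be the sum of the $\min(m,J)$ largest of the numbers $|B_j\cap S_t|$, and let $\bar n=\max_t\mathbb En_t$. Suppose that, for some $\ell\ge1$,*
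$$K\ge16M\ell,\qquad\Big(\frac K{4eN}\Big)^\ell\ge8M^2.\tag{4}$$
*Then*
$$D_0:=\mathbb E\,D(W_1+\dots+W_T)\ \ge\ \frac{K^2}{32\,(K+32\,T\bar n)}.$$

*Proof.* **Step 1: add tasks until the projection is stable.** Repeat the following operation $T$ times: append to the list an independent copy of whichever listed task most reduces the expected value of $D$. The choices are deterministic, because they depend only on expectations.

The $T$ reductions are nonnegative and sum to at most $D_0$, so one of them is at most $D_0/T$. Stop just before that operation. We obtain $T_*\le2T$ independent tasks, including the original ones. Put $W=\sum_{t\le T_*}W_t$, and let $W_t'$ be further independent copies of the $W_t$. Then
$$\mathbb ED(W)\le D_0,\qquad\mathbb E\big[D(W)-D(W+W_t')\big]\le D_0/T\quad\text{for all }t\le T_*.$$

We now resample one task at a time, in the manner of Efron and Stein (1981). Define
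$$V_t=W_t'+\sum_{t'\ne t}W_{t'},\qquad Y=\Pi_WB,\qquad Y^{(t)}=\Pi_{V_t}B.$$
By Pythagoras' theorem, $\|\Pi_{W+W_t'}B-Y\|_F^2=D(W)-D(W+W_t')$. Exchanging $W_t$ and $W_t'$ preserves the joint law, fixes $W+W_t'$, and exchanges $Y$ with $Y^{(t)}$. The triangle inequality gives
$$\mathbb E\|Y-Y^{(t)}\|_F^2\le4D_0/T.\tag{5}$$

**Step 2: other tasks cannot cancel task $t$.** Take $\alpha=1/(2\ell)$, and put
$$U=\sum_{t\le T_*}(W_t+W_t'),\qquad L=\{k:\lambda_k(U)=1\}.$$
Since $\dim U\le4M$, Lemma 2 and (4) give $|L|\ge K-8M\ell\ge K/2$. Since $V_t\subset U$, the vector $\lambda^t=\lambda(V_t)$ equals one on $L$.

The subspace $V_t$ is independent of task $t$. Condition on it. Let $u_k^\top$ be the rows of a matrix whose orthonormal columns span $\{(\sqrt{\lambda_k^t}\,v_k)_k:v\in V_t\}$. There are at most $2M$ columns, $\sum_ku_ku_k^\top=\mathrm{Id}$, and admissibility gives $\|u_k\|^2\le\alpha$.

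Apply F3 to the matrices $u_{k_i}u_{k_i}^\top$, where $k_i$ are the indices of task $t$, with $\mu=2N/K$ and $\tau=1/2$. Removing repeated indices only decreases the sum, so
$$\Pr\Big(\Big\|\sum_{k\in S_t}u_ku_k^\top\Big\|_{\rm op}>\frac12\Big)\le2M\Big(\frac{4eN}K\Big)^\ell\le\frac1{4M}.$$
As $T_*\le2M$, there is an event $A$ of probability at least $1/2$ on which all these norms are at most $1/2$. On $A$, every $v\in V_t$ satisfies
$$\|P_{L\cap S_t}v\|^2\le\sum_{k\in S_t}\lambda_k^tv_k^2\le\sum_{k\notin S_t}\lambda_k^tv_k^2\le\|P_{S_t^c}v\|^2.$$
A vector $y\in W_t$ vanishes outside $S_t$. Hence, on $A$, for all $y\in W_t$ and $v\in V_t$,
$$\begin{aligned}\|P_Ly\|&\le\|P_{S_t}(y+v)\|+\|P_{L\cap S_t}v\|\\&\le\|P_{S_t}(y+v)\|+\|P_{S_t^c}(y+v)\|\le\sqrt2\,\|y+v\|.\end{aligned}\tag{6}$$

**Step 3: count the total weight.** Work on $A$. Choose any decomposition $Y=\sum_tY_t$ in which the columns of $Y_t$ lie in $W_t$. The columns of $Y-Y^{(t)}-Y_t$ lie in $V_t$, so (6) gives
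$$\|P_LY_t\|_F\le\sqrt2\,\|Y-Y^{(t)}\|_F.$$
The matrix $P_LY_t$ has rank at most $m$, and its rows vanish outside $S_t$. The squared singular values of $P_{S_t}B$ are the numbers $|B_j\cap S_t|$. By von Neumann's trace inequality and Cauchy–Schwarz,
$$\langle P_LY_t,B\rangle=\langle P_LY_t,P_{S_t}B\rangle\le\sqrt{n_t}\,\|P_LY_t\|_F.$$
Each row of $B$ has norm one. Therefore
$$\begin{aligned}\frac K2\le|L|&=\langle P_L(B-Y),B\rangle+\sum_t\langle P_LY_t,B\rangle\\&\le\sqrt{K\,D(W)}+\sum_{t\le T_*}\sqrt{2n_t}\,\|Y-Y^{(t)}\|_F.\end{aligned}$$
The last expression is also nonnegative outside $A$. Taking expectations, and using Cauchy–Schwarz with (5), we obtain
$$\frac K4\le\sqrt{KD_0}+2T\sqrt{2\bar n}\sqrt{4D_0/T}=\sqrt{D_0}\,\big(\sqrt K+\sqrt{32T\bar n}\big).$$
Squaring gives the result. ∎

The use of matrix concentration for an incoherent subspace in Step 2 is standard in compressed sensing (Candès and Romberg, 2007). Lemma 2 is what lets one set $L$ serve all tasks, although $L$ depends on every one of them.

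We now pass from vectors to integrands by the usual bump construction. Let $K$ be a power of $2^d$, and partition $\mathcal X$ into $K$ dyadic cubes. Fix a nonnegative $\psi\in C_c^\infty(\mathcal X)$ of integral one. Let $\psi_k$ be its copy of the same height on the $k$th cube, so that $\int\psi_k=1/K$. For every $s\ge0$,
$$\Big\|\sum_kz_k\psi_k\Big\|_{\mathcal W^{s,2}}\le C_s\,K^{s/d-1/2}\|z\|.\tag{7}$$
For integer $s$ this follows from scaling and disjoint supports. For other $s$ it follows from the interpolation inequality.

Given constants $\beta_k\in[\frac12,2]$, define
$$f_z=c_0K^{-b}\sum_k\beta_kz_k\psi_k .$$
By (7), we can fix $c_0>0$ so that $f_z$ satisfies A4 whenever $\|z\|^2\le24K$.

For the integrand $f_z$, task $t$ reports $m$ linear forms in $z$. Let $W_t$ be the span of their coefficient vectors, and let $k_i$ index the cube containing $x_i^t$. Conditionally on $(\theta_{1:T},\omega)$, these are independent discrete tasks.

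**Lemma 3.** *Let $\Phi$ be a linear map from integrands to a Hilbert space, with $\|\Phi f_z\|\ge\gamma\|B^\top z\|$ for all $z$. Every estimator $\hat\Phi$ of width $m$ satisfies*
$$\sup_f\mathbb E\|\hat\Phi-\Phi f\|^2\ge\frac{\gamma^2}{48}\,\mathbb E\,D(W_1+\dots+W_T),$$
*where the supremum is over A4.*

*Proof.* Draw $z\sim\mathcal N(0,\mathrm{Id}_K)$ independently of everything else. Condition on the parameters, the nodes and $\omega$, and write $W=\sum_tW_t$. The reports determine, and are determined by, $\Pi_Wz$. Given the reports, $\xi=\hat\Phi-\Phi f_z$ is therefore Gaussian, and
$$\mathbb E\|\xi\|^2\ge\mathbb E\|\Phi f_{z-\Pi_Wz}\|^2\ge\gamma^2D(W).$$
A Gaussian vector with any mean satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. By the Paley–Zygmund inequality, $\|\xi\|^2\ge\gamma^2D(W)/2$ with probability at least $1/12$. This remains true after averaging over the reports.

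Markov's inequality gives $\Pr(\|z\|^2>24K)\le1/24$. Hence
$$\mathbb E\big[\|\xi\|^2\,\mathbf 1\{\|z\|^2\le24K\}\big]\ge\gamma^2D(W)/48.$$
Now average over the parameters, the nodes and $\omega$. The resulting left side is at most the supremum in the statement. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Put $\ell=4\log M$, and let $K$ be the least power of $2^d$ with $K\ge30\max(N,M\ell)$. Then $K/(4eN)\ge e$ and $e^\ell=M^4\ge8M^2$, so (4) holds.

If $M\ge N^{1+\varepsilon}$, take $\ell=4(1+\varepsilon)/\varepsilon$ instead. Then $K/(4eN)\ge M/N\ge M^{\varepsilon/(1+\varepsilon)}$, and (4) holds again. In both cases $K\asymp K_*$.

Let $\pi$ be a density with values in $[\frac12,2]$, and put
$$\Phi f=\int f\pi,\qquad\beta_k=\Big(K\int\psi_k\pi\Big)^{-1}.$$
Then $\Phi f_z=c_0K^{-b-1}\sum_kz_k$. Use a single block, so that $\bar n\le N$. Lemma 3, with Proposition 1 applied conditionally on $(\theta_{1:T},\omega)$, bounds the worst-case mean squared error below by
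$$cK^{-2b-2}\,\frac{K^2}{K+NT}.$$
The choice $\pi=p_{\theta^*}$ gives the pointwise claim. The choice $\pi=\int_\Theta p_\theta\,\mathrm d\theta$ gives the $\mathcal L^2$ claim, because $\|\hat I-I\|_{\mathcal L^2(\Theta)}\ge|\int_\Theta(\hat I-I)|$.

**Upper bound.** In the method of Section 3, give every task of $G_3$ the single function $\phi=p_{\theta^*}$, and average the $T'$ estimates. Given the parameters, they are unbiased and uncorrelated. Their surrogates use at least $c\max(N,M)$ nodes. By (2) and Lemma 1, each has variance at most $CN^{-1}\max(N,M)^{-2b}$. ∎

### A.5 Proof of Theorem 1

**Upper bound.** Condition on the parameters, and note that $J\asymp\min(N,M)$.

For $j>J$, conditionally on $\hat f$, the estimate $\hat c_j$ is unbiased with variance at most $\frac2{mT'}\int(f-\hat f)^2\phi_j^2$. Lemma 1 and (3) give
$$\sum_{j>J}\mathbb E(\hat c_j-c_j)^2\lesssim J^{-2a}M^{-2b-1}.\tag{8}$$

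For $j\le J$, the $T_j$ estimates of $c_j$ are independent and unbiased given the surrogates. Every $g_t$ uses the same number $n\asymp\max(N,M)$ of nodes, so the same envelope $\eta_n$ applies to all of them. By (2), (3) and $T_j\ge\kappa T'j^{-2a}$,
$$\sum_{j\le J}\mathbb E(\hat c_j-c_j)^2\le\frac4N\int\eta_n\sum_{j\le J}\frac{\phi_j^2}{T_j}\lesssim\frac{\max(N,M)^{-2b}}{NT}\Big(1+\frac Zm\Big).$$
If $a>1/2$, then $Z\lesssim1$. If $a=1/2$, then $Z\lesssim\log M$. If $a<1/2$, then $Z\lesssim J^{1-2a}\le NJ^{-2a}$, so the term containing $Z$ is bounded by a multiple of the right side of (8). Parseval's identity completes the upper bound.

**Lower bound, first term.** Theorem 2 gives the first term of $R$ up to a factor $(\log M)^{b+1/2}$. It does so up to a constant if $N\ge M\log M$ or $M\ge N^{1+\varepsilon}$.

**Lower bound, second term.** Now let $J$ be the least power of $2^{dp}$ with $J\ge2\min(N,M)$. Partition $\mathcal X$ into $J$ dyadic cubes $\mathcal X_j$, and $\Theta$ into $J$ dyadic cubes $\Theta_i$. Fix a nonzero $\chi\in C_c^\infty(\Theta)$ with values in $[0,1]$, and let $\chi_i$ be its copy on $\Theta_i$. Let $H$ be a $J\times J$ Hadamard matrix whose first row consists of ones. Define
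$$p_\theta(x)=1+c_1J^{-a}\sum_{i\ge2}H_{ij}\chi_i(\theta),\qquad x\in\mathcal X_j.$$
These are densities, because the other rows of $H$ sum to zero. By (7) in dimension $p$, they satisfy A3 for a small constant $c_1$.

Writing $\mu_j=\int_{\mathcal X_j}f$, we have
$$I=(H\mu)_1+c_1J^{-a}\sum_{i\ge2}(H\mu)_i\,\chi_i.$$
Since $\chi$ is not constant, $\int_{\Theta_i}I^2\gtrsim J^{-1-2a}(H\mu)_i^2$ for $i\ge2$. The same holds for $i=1$, because $I=(H\mu)_1$ on $\Theta_1$. As $\|H\mu\|^2=J\|\mu\|^2$, we obtain $\|I\|_{\mathcal L^2(\Theta)}\gtrsim J^{-a}\|\mu\|$.

Take $K\ge J$ and $\beta_k=1$, and let $B_j$ index the cubes inside $\mathcal X_j$. For $f=f_z$ we have $\mu=c_0K^{-b-1}B^\top z$. Lemma 3 therefore applies to $\Phi f=I$ with $\gamma\asymp J^{-a}K^{-b-1}$. There are two cases.

*Case $M\le N$.* Take $K=J$. Then $B=\mathrm{Id}_K$ and $D(\sum_tW_t)\ge K-M\ge K/2$. The worst-case mean squared error is at least $cM^{-2a-2b-1}$.

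*Case $M>N$.* Take $\ell=4\log M$, and let $K$ be the least power of $2^d$ with $K\ge\max(J,30M\ell)$. Then (4) holds and $K\asymp M\log M$.

Given the parameters, let $N_j$ count the nodes of one task in $\mathcal X_j$. It is binomial with mean at most $2N/J\le1$, so $\mathbb Ee^{N_j}\le e^{e-1}$. Jensen's inequality gives
$$\mathbb E\max_jN_j\le\log\sum_j\mathbb Ee^{N_j}\le\log J+2.$$
Hence $T\bar n\le M(\log J+2)\lesssim K$, and Proposition 1 gives $D_0\gtrsim K$. The worst-case mean squared error is at least $cN^{-2a}(M\log M)^{-2b-1}$.

This proves the general lower bound. For the last assertion, let $a>1/2$. If $N\ge M\log M$, both terms of $R$ have been obtained without logarithms. If $M\ge N^{1+\varepsilon}$, the first has been obtained without logarithms, and it dominates the second. ∎

### A.6 Proof of Theorem 3

Replacing $J$ by $\lfloor J^{1/p}\rfloor^p$ changes only constants. Partition $\Theta$ into $J$ equal cubes, and split the tasks into two halves. We describe the estimator on one cube $\Gamma$, using only tasks whose parameters lie in $\Gamma$.

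Let $\mathcal P'$ be the polynomials in $\theta$ of degree less than $s_I$. Choose disjoint interpolation neighbourhoods $O_l'$ for $\mathcal P'$ as in Lemma 1, rescaled to $\Gamma$. A product of unisolvent sets is unisolvent for $\mathcal P\otimes\mathcal P'$. After shrinking the neighbourhoods by a fixed factor, interpolation at any one point from each $O_i\times O_l'$ therefore has uniformly bounded Lagrange polynomials.

Put $r=\lceil c_2T/J\rceil$ for a small constant $c_2$. By Chernoff's bound, with probability at least $1-Ce^{-cT/J}$, every $O_l'$ contains at least $r$ parameters from each half. If this fails, return zero on $\Gamma$. Since $|I|\lesssim1$, this accounts for the exponential term. From now on, condition on parameters for which it holds.

**Surrogate.** Tasks in the first half report their first $m$ values. Call a dyadic cube $Q\subset\mathcal X$ good if each product of a rescaled $O_i$ with an $O_l'$ contains a reported point $(x,\theta_t)$. This fails with probability at most $Ce^{-c|Q|M/J}$. Define $\hat f(x,\theta)$ by the selection rule of Lemma 1 with $n=M/J$, interpolating in $\mathcal P\otimes\mathcal P'$.

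Let $\theta_\Gamma$ be the centre of $\Gamma$. Taylor's theorem in $\mathcal W^{s_f,2}\subset\mathcal L^\infty$ gives, uniformly on $\mathcal X\times\Gamma$,
$$f(x,\theta)=\sum_{|\nu|<s_I}(\theta-\theta_\Gamma)^\nu f_\nu(x)+\mathcal O(J^{-a}),\qquad\|f_\nu\|_{\mathcal W^{s_f,2}}\le2.$$
By F1, the interpolation error on a good $Q\times\Gamma$ is at most $C\big(|Q|^{b-1/2}\sum_\nu|f_\nu|_Q+J^{-a}\big)$. Summing over selected cubes as in Lemma 1 yields
$$\sup_{\theta\in\Gamma}\mathbb E\|f(\cdot,\theta)-\hat f(\cdot,\theta)\|^2_{\mathcal L^2(\mathcal X)}\lesssim(M/J)^{-2b}+J^{-2a}.$$

**Estimates of $I(\theta_t)$.** For each task of the second half, form $\hat c_t(p_{\theta_t},g_t)$ as follows. If $M/J\ge N$, take $g_t=\hat f(\cdot,\theta_t)$. The task reports $\hat c_t(p_{\theta_t},0)$, and Stage 2 makes the correction. Otherwise the task builds $g_t$ from its first $N'$ values and reports the corrected sum itself.

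In both cases the estimates are unbiased for $I(\theta_t)$ and uncorrelated. By (2), their variances are at most
$$v=\frac CN\Big(\max(N,M/J)^{-2b}+J^{-2a}\Big).$$

**Regression.** Using only the parameters, form $r$ disjoint tuples of these tasks, each with one parameter in every $O_l'$. Interpolate the estimates of each tuple in $\mathcal P'$, and let $\hat I$ be the mean of the $r$ polynomials.

By the product rule, $I$ has bounded derivatives up to order $s_I$. The Lagrange polynomials are bounded, so throughout $\Gamma$ the bias is $\mathcal O(J^{-a})$ and the variance is $\mathcal O(v/r)=\mathcal O(vJ/T)$. Integrating over all cubes $\Gamma$ and using $J\le T$ completes the proof. ∎
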